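# Online Recalibration of Discrete Forecasts With Exponentially Small Expected Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clinic that recalibrates a risk score would like to promise that nobody who relied on the old score is worse off. We ask how nearly this promise can be kept. Suppose that outcomes are binary and that the old score takes values in $\{0,1/M,\dots,1\}$. We show that expected $\ell_1$ calibration error $\epsilon$ over $T$ adversarial rounds is compatible with *exponentially small* total expected regret, for every bounded proper loss at once. For small $\epsilon$ and $T\gg(\epsilon^{-3}+M\epsilon^{-2})\ln(M/\epsilon)$, the optimal regret is $\exp(-\Theta(\min\{\epsilon^3T,\epsilon^2T/M\}))$. We also find the leading constant on both sides of the crossover. As $\epsilon\to0$, the exponent is $(1+o(1))\,\epsilon^3T$ if $M\epsilon\to0$, and $(3+o(1))\,\epsilon^2T/M$ if $M\epsilon\to\infty$.

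---

A risk score has many users, and each acts on it differently. One physician orders a test when the risk exceeds 5%, and another starts treatment when it exceeds 40%. Replacing the score with a calibrated one changes the decisions of both.

Kuleshov and Ermon [1, 2] introduced *online recalibration*, which combines the adversarial calibration guarantee of [3] with the accuracy of a given forecaster. They describe the new forecasts as no worse than the old ones, meaning that the extra squared loss per round can be made small. We take the phrase literally. How close to zero can the *total* extra loss be, for every user?

Later work has improved the original rates [4]. Hu, Tian and Yang [5] reach calibration error $\epsilon$ and total regret $\epsilon^2T$ in $O(\epsilon^{-3})$ rounds for a given Lipschitz proper loss, and show that this horizon is optimal for the squared loss. Chen et al. [6] give a tradeoff for the squared loss that includes logarithmic regret with squared calibration error $\tilde O(T^{-1/2})$. Both results allow real-valued baselines. For all bounded proper losses at once, Foster and Hart [7] obtain vanishing average regret when the baseline has finitely many values. Omniprediction gives $\tilde O(\sqrt T)$ regret with a weaker form of calibration [8]. The papers [6, 7] also compete with a stronger benchmark than the baseline itself, which we do not attempt. None of these results gives superpolynomially small regret.

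Here, we show that for grid-valued baselines the answer is exponentially small, and we compute the exponent. Regret to one distinguished expert can be made constant [9, 10] and even exponentially small [11] when there is a single loss. We borrow from that work the idea of leaving the baseline with a probability that grows with past gains. In our problem, one forecast must protect a continuum of losses and be calibrated too, and these requirements determine the exponent.

**Online Learning and Calibration** In round $t=1,\dots,T$, Nature chooses a baseline forecast $q_t\in\{0,1/M,\dots,1\}$ and an outcome $y_t\in\{0,1\}$. It may randomize and may use all past forecasts. The recalibrator sees $q_t$, draws a forecast $p_t\in[0,1]$, and then sees $y_t$. We measure calibration by

$$\mathrm{ECE}_t=\frac1t\sum_p|B_t(p)|,\qquad B_t(p)=\sum_{\tau\le t}(y_\tau-p)\,\mathbb I\{p_\tau=p\}.$$

This is the $\ell_1$ error used in [2, 4, 5]. The squared error $C_t$ of [1] satisfies $C_t\le \mathrm{ECE}_t\le\sqrt{C_t}$.

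A loss $\ell(p,y)$ is *proper* if $p=\mu$ minimizes its mean when $y\sim\mathrm{Ber}(\mu)$. Let $\mathcal L$ be the set of proper losses with values in $[0,1]$. The regret to the baseline is

$$R_t(\ell)=\sum_{\tau\le t}\big(\ell(p_\tau,y_\tau)-\ell(q_\tau,y_\tau)\big).$$

A user who acts when the forecast exceeds $\theta$ pays $\theta$ for a false positive and $1-\theta$ for a false negative. This *threshold loss* $\ell_\theta$ belongs to $\mathcal L$, and

$$\ell_\theta(p,y)-\ell_\theta(q,y)=(\theta-y)\big(\mathbb I\{p>\theta\}-\mathbb I\{q>\theta\}\big).\tag{1}$$

If a real-valued score is rounded up to our grid, users with thresholds on the grid make the same decisions as before.

Proper losses are mixtures of threshold losses [12, 13]. We need a discrete form of this fact. Divide $[0,1]$ into *cells* $c=[k/N,(k+1)/N]$, whose endpoints we call *mesh points*. For mesh points $q,p$, let $\chi_c(q,p)$ be $+1$ if the move from $q$ to $p$ crosses $c$ upward, $-1$ if it crosses $c$ downward, and $0$ otherwise.

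**Lemma 1.** *For each $\ell\in\mathcal L$ there are $\theta_c\in c$ and $m_c\ge0$ with $\sum_cm_c\le2$ such that, for all mesh points $p,q$,*

$$\ell(p,y)-\ell(q,y)=\sum_cm_c\,\chi_c(q,p)\,(\theta_c-y).$$

*Proof.* Let $c=[u,u']$. The mean of $\ell(u',y)-\ell(u,y)$ under $\mathrm{Ber}(\mu)$ is affine in $\mu$, nonnegative at $u$, and nonpositive at $u'$. Hence it equals $m_c(\theta_c-\mu)$ with $m_c\ge0$ and $\theta_c\in c$. Take $\mu=y$ and sum over the crossed cells. Finally, $m_c$ is the increment of $\ell(\cdot,0)-\ell(\cdot,1)$ across $c$, so $\sum_c m_c\le2$. ∎

**The Harm of Recalibration** Define the *harm* of a recalibrator as the supremum of $\mathbb E R_T(\ell)$ over $\ell\in\mathcal L$ and over Nature's strategies. Let $H^*$ be the infimum of the harm over recalibrators that guarantee $\mathbb E\,\mathrm{ECE}_T\le\epsilon$ against every strategy. Put

$$\Lambda_0=\min\{\epsilon^3T,\ 3\epsilon^2T/M\}.$$

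**Theorem 1.** *There is an absolute constant $c_0>0$, and for every $\kappa\in(0,1)$ a constant $C$, such that the following holds. If $\epsilon\le1/C$ and $\Lambda_0\ge C\ln(M/\epsilon)$, then*

$$c_0\Lambda_0\ \le\ \ln(1/H^*)\ \le\ (1+\kappa)\Lambda_0 .$$

*If in addition $M\epsilon\le1/C$ or $M\epsilon\ge C$, then $\ln(1/H^*)\ge(1-\kappa)\Lambda_0$.*

The following intuition explains the two exponents. To keep harm below $e^{-\Lambda}$, the recalibrator must first cross each threshold $\theta$ with probability about $e^{-\Lambda}$. It can raise this probability only as it earns a surplus for the user at $\theta$. When the true risk is $\theta+x$, the logarithm of the surplus grows at the Kelly rate [14], about $x^2/(2\sigma^2(\theta))$, where $\sigma^2(\theta)=\theta(1-\theta)$.

On a fine grid, Nature can hold the forecast a distance $\epsilon$ below the truth at each grid point in turn. This lasts about $\sum_j2\sigma^2(j/M)\Lambda/\epsilon^2\approx M\Lambda/(3\epsilon^2)$ rounds. On a coarse grid, Nature instead moves the truth slowly upward, and all thresholds within $\epsilon$ of it earn together. The sweep lasts about $6\Lambda\epsilon^{-3}\int_0^1\sigma^2=\Lambda/\epsilon^3$ rounds. Our proofs show that these two strategies are asymptotically optimal in their regimes.

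**Recalibration by Betting** Throughout, $O(\cdot)$ hides only absolute constants. Fix $\gamma\in(0,1/10]$ and $\delta\in(0,\gamma^2/2]$, and let $\eta=\gamma\delta$. Let $N\ge1/\eta$ be a multiple of $M$, and let $g=1/N$ be the cell width. Call each interval $[j/M,(j+1)/M]$ a *gap*. The algorithm has two modes.

- *Narrow mode.* Any such $N$ is allowed. Set $K=\infty$ and $\Lambda=3\delta^2T/N$.
- *Wide mode*, available when $M\delta\le\gamma^2$. Take the smallest such $N$, and set $K=\lceil\delta N\rceil$ and $\Lambda=\delta^3T$. Then $N\le2/\eta$, $K\le3/\gamma$ and $\delta\le Kg\le(1+\gamma)\delta$.

Define a reserve, a cap and an initial wealth by

$$\Delta=1+\frac{\ln(2N/\eta)}{\eta},\qquad \bar w=\frac{\gamma^3}{12\delta},\qquad w_0=\bar w\exp\Big(\frac{\Delta+1}{\bar w}-\Lambda\Big).$$

Each cell $c$ is either *open* or *closed*, and it has three accounts $(c,+)$, $(c,-)$ and $(c,0)$. For a direction $s=\pm1$, let $\pi(c,s)$ be the far endpoint of $c$ in that direction. Let $v_c=\gamma+\max_{\theta\in c}\sigma^2(\theta)$. Then $v_c\le1$ and $\sum_cv_c\le(\frac16+2\gamma)N$.

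*Bets.* Suppose that an account of $c$ with wealth $W$ bets in direction $s$ with stake $z\in(0,2\delta]$. Write $\pi=\pi(c,s)$ and $\alpha=sz/v_c$, and define the bet's *factor*

$$f(y)=\frac{e^{\alpha y}}{1-\pi+\pi e^\alpha}=1+\beta s(y-\pi),\qquad\beta=|f(1)-f(0)|.$$

The bet asks us to output $\pi$ with probability $a=\beta\min\{W,\bar w\}$. Whether or not $\pi$ is drawn, the wealth changes by $as(y-\pi)$. It stays positive because $f>0$.

We have $|\alpha|\le2\delta/\gamma\le\gamma$ and $\beta\le e^{|\alpha|}-1\le4\delta/\gamma$, so $a\le\gamma^2/3$. At most $3/\gamma$ bets will be placed in any round, so their probabilities sum to at most $\gamma$. Also, $\ln f(y)=\alpha(y-\pi)-\ln\mathbb E e^{\alpha(Y-\pi)}$ for $Y\sim\mathrm{Ber}(\pi)$. The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ therefore gives

$$v_c\ln f(y)\ \ge\ zs(y-\pi)-\tfrac12e^\gamma z^2.\tag{2}$$

*Plans.* Given a guess $\mu\in[0,1]$, walk from $q_t$ toward $\mu$ through open cells. Stop on coming within $2\eta$ of $\mu$, or on meeting a closed cell, and let $\bar p$ be the stopping point. Set $s=0$ if $|\bar p-\mu|\le2\eta$, and $s=\mathrm{sign}(\mu-\bar p)$ otherwise. We call $(\bar p,s)$ the *plan* for $\mu$. There are finitely many plans.

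Let $(\bar p_t,s_t)$ be the plan used in round $t$, and put $b_t=s_t(y_t-\bar p_t)$. Let $D_t(c)$ be the sum of $s(\pi(c,s)-y_\tau)$ over the rounds $\tau\le t$ in which the move from $q_\tau$ to $\bar p_\tau$ crosses $c$, where $s$ is the direction of that move. We choose plans so as to control

$$\Psi_t=\frac1{2N}\sum_ce^{\eta D_t(c)}+\frac12\exp\Big(-\eta\sum_{\tau\le t}b_\tau-4\eta^2t\Big)\prod_p\cosh(\eta B_t(p)),$$

where $p$ ranges over the mesh points. Note that $\Psi_0=1$.

---

**Algorithm 1** Recalibration by betting

**Require:** Horizon $T$, parameters $\gamma,\delta,N$, and a mode.

Close every cell and give every account wealth $w_0$.

**for** $t=1,\dots,T$ **do**

1. Observe $q_t$. Draw a plan $(\bar p_t,s_t)$ from the distribution in Lemma 2.
2. If $s_t\ne0$, let $c_1,c_2,\dots$ be the cells beyond $\bar p_t$ in direction $s_t$, and bet in that direction:
   - *Wide round:* if the gap containing $c_1$ has at least $K$ closed cells, each account $(c_i,s_t)$ with $i\le K$ bets with stake $z_i=(K+1-i)g$.
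   - *Narrow round:* otherwise, the account $(c_1,0)$ bets with stake $\delta$.
3. Output each bet's point with the probability that it asks for. Output $\bar p_t$ with the remaining probability.
4. Observe $y_t$ and update the accounts. If an account's wealth reaches $\Delta$, open all cells between $\bar p_t$ and the point of its bet.
5. If $\Psi_t\ge1/\eta$, *stop*, and copy the baseline in all remaining rounds.

**end for**

---

Every walk starts at an endpoint of a gap, so $c_1$ is the first closed cell of its gap in the direction of travel. Cells are therefore opened from the ends of a gap, and the closed cells of each gap stay contiguous. In particular, only accounts of closed cells ever bet.

The next lemma is a minimax argument of the kind used in [15, 16].

**Lemma 2.** *In each round there is a distribution over plans under which $\mathbb E\Psi_t\le\Psi_{t-1}$ for both values of $y_t$.*

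*Proof.* By the minimax theorem, it suffices to show that the plan for $\mu$ gives $\mathbb E\Psi_t\le\Psi_{t-1}$ when $y_t\sim\mathrm{Ber}(\mu)$.

Since $g\le\eta$, every cell that the walk crosses in direction $s$ satisfies $s(\mu-\pi(c,s))\ge\eta$. By Hoeffding's lemma, $e^{\eta D(c)}$ is multiplied in expectation by at most $e^{-\eta^2+\eta^2/8}\le1$.

The product of hyperbolic cosines is the average of $\exp(\eta\sum_p\xi(p)B_t(p))$ over all sign functions $\xi$. For each $\xi$, the corresponding term of $\Psi$ is multiplied by $e^{\eta X-4\eta^2}$, where $X=\xi(p_t)(y_t-p_t)-b_t\in[-2,2]$. If $s_t=0$, then $\mathbb EX\le|\mu-\bar p_t|\le2\eta$. Otherwise

$$\mathbb EX\le\mathbb E|\mu-p_t|-|\mu-\bar p_t|\le\mathbb E|p_t-\bar p_t|\le\gamma\cdot2\delta=2\eta.$$

In both cases Hoeffding's lemma gives $\mathbb Ee^{\eta X}\le e^{4\eta^2}$. ∎

The distribution solves a matrix game with $O(N)$ rows and two columns, so a round takes polynomially many arithmetic operations in $N$. Formally, the algorithm has the following guarantee.

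**Lemma 3.** *There is an absolute constant $C_0$ such that, in either mode, if $\Lambda\ge C_0\gamma^{-4}\ln N$, then for every Nature, every $t\le T$ and every $\ell\in\mathcal L$,*

$$\mathbb ER_t(\ell)\le\exp(-\Lambda+C_0\gamma^{-4}\ln N),\qquad\mathbb E[t\cdot\mathrm{ECE}_t]\le(1+C_0\gamma)\,\delta T.$$

*Proof.* Since $N\ge1/\eta$, we have $(\Delta+1)/\bar w=O(\gamma^{-4}\ln N)$. For large $C_0$, the hypothesis therefore gives $w_0\le\bar w<\Delta$. In both modes it also gives $T\ge3N/\eta^2$.

*Step 1: regret.* Fix a cell $c$ and a point $\theta\in c$. We split $\sum_{\tau\le t}\chi_c(q_\tau,p_\tau)(\theta-y_\tau)$ into a part due to the walks from $q_\tau$ to $\bar p_\tau$ and a part due to the moves from $\bar p_\tau$ to $p_\tau$. Rounds after stopping contribute nothing.

The first part is zero unless $c$ has been opened, and it is at most $D(c)$. While $\Psi<1/\eta$ we have $e^{\eta D(c)}<2N/\eta$, and the stopping round adds at most one to $D(c)$. So this part is at most $\Delta\cdot\mathbb I\{c\text{ is opened by time }t\}$.

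For the second part, replace each term by its mean given the past, $q_\tau$, $y_\tau$ and the plan. This preserves the expectation. A bet with probability $a$, direction $s$ and point $\pi$ that crosses $c$ then contributes

$$as(\theta-y_\tau)\le as(\pi-y_\tau),$$

and the right side is exactly the decrease in that account's wealth.

Call an account *relevant* if it is $(c,0)$, or if it is $(c',s)$ with $c'$ in the same gap and $c$ at or before $c'$ in direction $s$. There are at most $N+2\le3N$ relevant accounts, and no other account's bets cross $c$. Every bet of a relevant account crosses $c$ while $c$ is closed, and none does afterwards. The second part is thus at most $\sum(w_0-W)$ over the relevant accounts, where $W$ is the wealth when $c$ is opened, or at time $t$ if $c$ is still closed.

All wealths are positive. If $c$ was opened, one of these wealths is at least $\Delta$. So the second part is at most $3Nw_0-\Delta\cdot\mathbb I\{c\text{ is opened by time }t\}$, and the two parts sum to at most $3Nw_0$. Lemma 1 gives $\mathbb ER_t(\ell)\le6Nw_0$. Since $\bar w\le N$, this is the first claim.

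*Step 2: the factors of each account satisfy $\sum\ln f\le\Lambda$.* Let $\varphi(W)=\ln W$ for $W\le\bar w$, and continue $\varphi$ along its tangent for $W>\bar w$. A bet replaces $W$ by $W'=W+\min\{W,\bar w\}(f-1)$. We claim that $\varphi(W')-\varphi(W)\ge\ln f$.

For $W\le\bar w$ this follows from $\varphi\ge\ln$. For $W>\bar w$ and $f\ge1$, the increment is $f-1$. For $W>\bar w$ and $f<1$, concavity makes the decrease at most $\varphi(\bar w)-\varphi(\bar wf)=-\ln f$.

An account stops betting once its wealth reaches $\Delta$, so its wealth stays below $\Delta+1$. Hence

$$\sum\ln f\le\varphi(\Delta+1)-\ln w_0\le\ln(\bar w/w_0)+(\Delta+1)/\bar w=\Lambda.$$

*Step 3: $\sum_\tau b_\tau\le(1+O(\gamma))\delta T$.* In a narrow round, (2) gives

$$b_\tau\le g+\tfrac12e^\gamma\delta+\frac{v_{c_1}}\delta\ln f.\tag{3}$$

In narrow mode, summing (3) and using Step 2 yields

$$\sum_\tau b_\tau\le\big(\tfrac12+O(\gamma)\big)\delta T+\frac\Lambda\delta\big(\tfrac16+2\gamma\big)N=(1+O(\gamma))\delta T.$$

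Now consider wide mode. In a wide round, let $Z=\sum_iz_i=gK(K+1)/2\ge\delta^2N/2$. The $i$th bet has $s(y_\tau-\pi)=b_\tau-ig$. Summing (2) over the $K$ bets and dividing by $Z$ gives

$$b_\tau\le\frac{g(K+2)}3+\frac{e^\gamma g(2K+1)}6+\frac1Z\sum_{i=1}^Kv_{c_i}\ln f_i.\tag{4}$$

The constant terms in (3) and (4) are at most $(\frac23+O(\gamma))\delta$.

It remains to count the accounts that are used. Narrow rounds use fewer than $K$ accounts in each gap. Next, the closed cells of a gap form nested intervals over time, so some point $x$ belongs to all of the nonempty ones. A cell whose account $(c,+)$ is used lies below $x+Kg$, and a cell whose account $(c,-)$ is used lies above $x-Kg$. So at most $2K$ cells per gap use both. By Step 2, the logarithmic terms in (3) and (4) sum to at most

$$\Lambda\left(\frac{KM}\delta+\frac{(\frac16+2\gamma)N+2KM}{Z}\right)\le\frac\Lambda{\delta^2}\Big(\frac13+O(\gamma)\Big).$$

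Here we used $M\delta\le\gamma^2$, $K\le3/\gamma$ and $K/N\le2\delta$. Since $\Lambda=\delta^3T$, the claim of this step follows.

*Step 4: calibration.* By Lemma 2, $\Psi$ is a nonnegative supermartingale until the algorithm stops. By Ville's inequality, it stops with probability at most $\eta$. If it has not stopped by time $t$, then $\Psi_t<1/\eta$. Using $\cosh x\ge e^{|x|}/2$, we get

$$\sum_p|B_t(p)|\le\sum_{\tau\le t}b_\tau+4\eta T+\frac{(N+1)\ln2+\ln(2/\eta)}\eta .$$

The last term is at most $3N/\eta\le\eta T$. The stopping event adds at most $\eta T$ to the expectation. Step 3 now gives the second claim. ∎

**Lower Bound** A recalibrator with tiny harm cannot cross a threshold until it has seen strong evidence. Otherwise it would also cross, with noticeable probability, in a world where crossing is useless. We make this precise with a change of measure, in the style of [17].

**Lemma 4.** *Let $\gamma\in(0,1/10]$ and $\epsilon\le\gamma^2/4$. Suppose that on every fixed sequence $(q_t,y_t)_{t\le T}$, a recalibrator has $\mathbb E\,\mathrm{ECE}_T\le\epsilon$ and $\mathbb ER_T(\ell_\theta)\le H$ for all $\theta$. Then*

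$$\ln(1/H)\le(1+O(\gamma))\Lambda_0+O\big(\gamma^{-1}\ln(1/\epsilon)\big).$$

*Proof.* Both hypotheses extend by averaging to random sequences drawn before play. Put $d=(1+\gamma)\epsilon$. We will choose deterministic baselines $q_t$ and thresholds $\theta_t\in[\gamma,1-\gamma]$ with $q_t\le\theta_t$. Under the law $P$, the outcomes are independent with means $\mu_t=\theta_t+d$. Then

$$\epsilon\ge\frac1T\,\mathbb E\sum_t(y_t-p_t)\ge d-\max_tP(p_t>\theta_t).$$

So there is a round $t$ in which the event $A=\{p_t>\theta\}$, with $\theta=\theta_t$, has $P(A)\ge\gamma\epsilon$. Define

$$S=\{\tau<t:\ q_\tau\le\theta<\mu_\tau\},\qquad I=\sum_{\tau\in S}\frac{(\mu_\tau-\theta)^2}{2\sigma^2(\theta)}.$$

Both of our schedules will satisfy $\mu_\tau-\theta\le d$ for $\tau\in S$.

*Change of measure.* Obtain $P'$ from $P$ by changing the mean to $\theta$ in the rounds of $S$, setting $y_t=0$, and setting $q_\tau=y_\tau=0$ for $\tau>t$. Under $P'$, in every round other than $t$, the mean outcome is at most $\theta$ if $q_\tau\le\theta$, and at least $\theta$ otherwise. By (1), each such round contributes nonnegative expected regret for $\ell_\theta$. Round $t$ contributes $\theta P'(A)$. Hence $P'(A)\le H/\gamma$.

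The event $A$ depends only on the first $t-1$ outcomes and the recalibrator's coins. The likelihood ratio of $P$ to $P'$ for these outcomes is

$$L=\prod_{\tau\in S}(1+\zeta_\tau),\qquad\zeta_\tau=\frac{(\mu_\tau-\theta)(y_\tau-\theta)}{\sigma^2(\theta)}.$$

Under $P'$ the $\zeta_\tau$ are independent and centered, with $\sum_\tau\mathbb E'\zeta_\tau^2=2I$. They satisfy $|\zeta_\tau|\le d/\sigma^2(\theta)\le\gamma$. Taylor's theorem gives

$$(1+\zeta)^{1+\gamma}\le1+(1+\gamma)\zeta+\frac{\gamma(1+\gamma)}{2(1-\gamma)}\zeta^2\qquad(|\zeta|\le\gamma),$$

so $\ln\mathbb E'L^{1+\gamma}\le\gamma(1+\gamma)I/(1-\gamma)$. By Hölder's inequality,

$$\gamma\epsilon\le P(A)\le\big(\mathbb E'L^{1+\gamma}\big)^{1/(1+\gamma)}(H/\gamma)^{\gamma/(1+\gamma)}.$$

Rearranging gives

$$\ln(1/H)\le\frac{1+\gamma}{1-\gamma}\,I+O\big(\gamma^{-1}\ln(1/\epsilon)\big).\tag{5}$$

*The sweep.* Let $q_t=0$ throughout, and let $V=\int_\gamma^{1-\gamma}\sigma^2\ge\frac16-\gamma^2$. Define the increasing sequence $\theta_t$ by $\int_\gamma^{\theta_t}\sigma^2=Vt/T$. Each interval $[\theta_\tau,\theta_{\tau+1}]$ has mass $V/T$ under $\sigma^2(x)\,dx$. The function $(x+d-\theta)_+^2$ is nondecreasing, and $\sigma^2(x)\le(1+\gamma)\sigma^2(\theta)$ on $[\theta-d,\theta]$. Therefore

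$$I\le\frac T{2V\sigma^2(\theta)}\int_{\theta-d}^\theta(x+d-\theta)^2\sigma^2(x)\,dx\le\frac{(1+\gamma)Td^3}{6V}=(1+O(\gamma))\,\epsilon^3T.$$

By (5), this proves the lemma when $M\le3/\epsilon$.

*The descent.* Let $M>3/\epsilon$. Visit the points $u=j/M$ in $[\gamma,1-\gamma]$ in decreasing order. Let $V$ now be the sum of $\sigma^2(u)$ over these points, so that $M/V\le6+O(\gamma)$. Spend $n_u\le T\sigma^2(u)/V+1$ consecutive rounds at $u$, where $\sum_un_u=T$, and set $q_t=\theta_t=u$ in those rounds. Earlier blocks have $q_\tau>\theta$, so $S$ lies within the current block. Thus

$$I\le\frac{n_ud^2}{2\sigma^2(u)}\le\frac{Td^2}{2V}+1\le(1+O(\gamma))\frac{3\epsilon^2T}M+1,$$

and (5) completes the proof. ∎

*Proof of Theorem 1.* Take $\gamma$ to be a small multiple of $\kappa$, and take $C$ large in terms of $\gamma$. Lemma 4 gives $\ln(1/H^*)\le(1+\kappa)\Lambda_0$.

For the other direction, apply Lemma 3 with $\delta=\epsilon/(1+C_0\gamma)$, which makes the expected calibration error at most $\epsilon$. If $M\epsilon\le1/C$, use wide mode. If $M\epsilon\ge C$, use narrow mode with $N=M$. In both cases $\Lambda\ge(1-O(\gamma))\Lambda_0$.

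For arbitrary $M$, take $\gamma=1/10$ instead, and use narrow mode with the smallest allowed $N$. Then $N\le M+10/\delta$, so $\Lambda=\Omega(\Lambda_0)$.

In all three cases $\ln N=O(\ln(M/\epsilon))$. The hypothesis $\Lambda_0\ge C\ln(M/\epsilon)$ therefore meets the condition of Lemma 3 and absorbs its term $C_0\gamma^{-4}\ln N$. ∎

**Consequences** Suppose that $M\le1/\epsilon$. After $O(\epsilon^{-3}\ln(1/\epsilon))$ rounds, the total expected regret can already be made smaller than any fixed power of $\epsilon$, for all bounded proper losses. At nearly the same horizon, the guarantee in [5] is about $1/\epsilon$ for one Lipschitz loss, although it also covers real-valued baselines. We can also drop the horizon altogether.

**Corollary 1.** *Fix $M$ and $h>0$. There is a recalibrator that, against every Nature, has $\mathbb ER_T(\ell)\le h$ for all $T$ and all $\ell\in\mathcal L$, and has $\mathbb E\,\mathrm{ECE}_T=O((\ln T/T)^{1/3})$ for all sufficiently large $T$.*

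*Proof.* Use epochs of length $2^i$, and copy the baseline in epochs $i<i_0$. In each later epoch, restart wide mode with $\gamma=1/10$ and $\delta^3=C'i2^{-i}$. Then $\Lambda=C'i$ and $\ln N=O(i)$. For a large absolute constant $C'$, Lemma 3 bounds the expected regret of any initial part of epoch $i$ by $2^{-i}$. Choose $i_0$ so that the conditions on $\delta$ hold for all $i\ge i_0$ and $\sum_{i\ge i_0}2^{-i}\le h$. The quantity $\sum_p|B_T(p)|$ is subadditive over epochs, so its mean is $O(2^{i_0}+T^{2/3}\ln^{1/3}T)$. ∎

Thus a discrete score can be calibrated at nearly the classical $T^{-1/3}$ rate, while no user ever expects to lose more than an arbitrarily small fraction of one misdiagnosis in total.

Our guarantees concern the expected regret of each fixed loss, and the regret realized in a single run can be much larger. The constants hidden in the conditions on $T$ are large, and we have not tested the algorithm on data. When $M\epsilon$ is of constant order, we determine the exponent only up to a constant factor. Its exact value in that range remains open.
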